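# Ordered retrieval of an infinite sequence by correlated noise: a sharp threshold in the macroscopic dynamics of an associative memory model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the associative memory model of Kawamura and Okada. Random binary patterns are stored with auto-correlation connections and cross-correlation connections of strength $\varepsilon$. The neurons receive independent and correlated Gaussian noises with standard deviations $\Delta$ and $\delta$. We take the limit of infinitely many neurons at vanishing loading rate, store an infinite sequence, and start from a memory state. For every common input, the pattern with the largest overlap can be replaced only by its successor. For all $\varepsilon,\Delta,\delta>0$, we prove a sharp transition at
$$\delta^2=2\Delta^2\ln\frac{(1+\varepsilon)\sqrt{2/\pi}}{\Delta}.$$
Above it, the overlaps decay exponentially and spread diffusively. Below it, the state passes through the whole sequence at positive speed, and the largest overlap is bounded away from zero in probability, uniformly in time. We also find the exact exponent up to which the negative moments of this overlap stay bounded. The cause is a self-focusing of the overlaps, which is absent for Gaussian patterns.

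## 1. Introduction

Synchronous firing is widely observed in the cortex [1], and one function proposed for it is to switch a network between memories. Aoyagi and Aoki [2] found such switching in a model with auto- and weak cross-correlation connections. Kawamura and Okada [3] represented synchrony by a Gaussian input common to all neurons, called correlated noise, and derived a random recursion for the overlaps. With three patterns, they observed numerically that this noise carries the state to the next attractor and that too much of it destroys retrieval. The mechanism was later applied to branching sequences [4] and to action sequences with reliable order but variable timing [5].

Whether it works for a long sequence is a different problem, because errors can accumulate. Hopfield [6] tried connections of this type and could not generate sequences of more than four states. Later models added delays or slow variables [7,8], or removed the auto-correlation connections so that the patterns are no longer fixed points [9,10]. In mean-field theories with Gaussian patterns [11,12], the overlaps obey a linear equation with a scalar gain. For the present connections, such an equation spreads the state over ever more patterns.

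In this paper, we determine when correlated noise retrieves an infinite sequence in the recursion of ref. 3, that is, with the number of neurons sent to infinity first. A common input affects the timing of retrieval but never its order. Below an explicit noise strength, retrieval continues forever and the effective number of active patterns has bounded moments. Above it, all overlaps vanish. There is no intermediate phase in which the activity survives as an ever broader mixture.

Several ingredients are classical. The statement on order combines the fact that a threshold function's correlations with its inputs are ordered like its weights [13] with the preservation of unimodality under convolution [14]. Survival of the total overlap follows from a growth-rate argument familiar in stochastic persistence [15]. The main difficulty is to show that a *single* pattern keeps a macroscopic overlap. We use the cubic nonlinearity that favors memory states near the critical temperature of the Hopfield model [16]. Correlated noise gives it a random sign, and we show that its mean is positive everywhere below the threshold. We then combine an energy estimate with a random, discrete version of the critical blow-up argument for $\partial_tu=\partial_x^2u+u^3$, which goes back to Fujita, Hayakawa and Weissler [17–19].

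Section 2 defines the model, derives its basic properties, and states the main theorem. Section 3 proves self-focusing. Section 4 concludes.

## 2. Associative memory model with a long sequence

### 2.1 Model

The states $x_i^t=\pm1$ of $N$ neurons evolve synchronously by
$$x_i^{t+1}=\operatorname{sgn}\Big(\sum_{j\ne i}J_{ij}x_j^t+\zeta_i^t+\eta_t\Big),\qquad J_{ij}=\frac1N\sum_{\mu=0}^{p-1}(\xi_i^\mu+\varepsilon\xi_i^{\mu+1})\xi_j^\mu. \tag{1}$$
The $\xi_i^\mu$ are independent unbiased signs, $\xi^p=\xi^0$, and $x^0=\xi^0$. The independent noises $\zeta_i^t$ obey $\mathcal N(0,\Delta^2)$, and $\eta_t$ is the common input. We fix $\varepsilon,\Delta>0$. Correlated noise means that the $\eta_t$ are independent with law $\mathcal N(0,\delta^2)$, $\delta>0$.

For an infinite sequence, the macroscopic recursion of ref. 3 is
$$m_{t+1}^\mu=\Big\langle\xi^\mu\operatorname{erf}\Big(\frac{\sum_\nu\xi^\nu(m_t^\nu+\varepsilon m_t^{\nu-1})+\eta_t}{\sqrt2\Delta}\Big)\Big\rangle_\xi,\qquad m_0^\mu=\mathbf 1_{\mu=0},\quad\mu\in\mathbb Z. \tag{2}$$

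Below, $\|\cdot\|$ is the Euclidean norm. Powers and inequalities of vectors are entrywise, and pattern indices are also called sites. Positive constants $c,C$ depend only on $\varepsilon,\Delta,\delta$ and may change between occurrences.

**Proposition 1.** *Let $\hat m_t^\mu=N^{-1}\sum_i\xi_i^\mu x_i^t$, $0\le\mu<p$. For any fixed common input and $t<p\le N$,*
$$\mathbb E\|\hat m_t-m_t\|\le C^{t+1}\sqrt{p/N}.$$

*Proof.* The $N\times p$ pattern matrix has operator norm at most $C\sqrt N$, except with probability $2e^{-N}$ [20, Theorem 4.4.5]. The exceptional event contributes $O(\sqrt{p/N})$, as does the initial error.

Replacing $\hat m_{t+1}$ by its mean over $\zeta^t$ costs $\sqrt{p/N}$ in expected norm. Since erf is Lipschitz, restoring the terms $J_{ii}=O(p/N)$ and replacing $\hat m_t$ by $m_t$ costs $C(p/N+\|\hat m_t-m_t\|)$. What remains is an average of $N$ independent vectors in $[-1,1]^p$ with mean $m_{t+1}$, whose expected error is at most $\sqrt{p/N}$. Induction finishes the proof. ∎

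Thus (2) describes the limit $p,N\to\infty$ with $p/N\to0$. The rest of the paper concerns (2).

### 2.2 Theory

Put $a=(1+\varepsilon)\sqrt{2/\pi}$ and $v=\varepsilon/(1+\varepsilon)$. In the proofs we measure $a,\Delta,\delta,\eta_t$ in units of $1+\varepsilon$. The coefficients of the field in (2) are then
$$h_t=Pm_t,\qquad (Pm)^\mu=(1-v)m^\mu+vm^{\mu-1}.$$
The kernel of $P^n$ is the binomial distribution $P_n(j)$, whose maximum is of order $(n+1)^{-1/2}$.

Let $\varphi$ be the density of $\zeta\sim\mathcal N(0,\Delta^2)$. Let $f$ be the density of $\sum_\nu h_t^\nu\xi^\nu+\zeta$, and $f_\mu$ the density with the term $\nu=\mu$ omitted. Averaging over $\xi^\mu$ gives
$$m_{t+1}^\mu=\int_{-h_t^\mu}^{h_t^\mu}f_\mu(\eta_t+y)\,dy,\qquad G_t:=2f(\eta_t)=f_\mu(\eta_t+h_t^\mu)+f_\mu(\eta_t-h_t^\mu). \tag{3}$$
Hence $m_t^\mu>0$ for $0\le\mu\le t$, and the other overlaps vanish. We define
$$M_t=\max_\mu m_t^\mu,\quad r_t=\|m_t\|,\quad u_t=\frac{m_t}{r_t},\quad q_t=\frac{M_t}{r_t},\quad W_t=q_t^{-2}.$$
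Bessel's inequality gives $r_t\le1$. The quantity $W_t$ is an effective number of active patterns: it equals $n$ for an equal mixture of $n$ patterns. The *retrieved index* $K_t$ is the smallest $\mu$ with $m_t^\mu=M_t$.

#### 2.2.1 With an arbitrary common input

**Theorem 1.** *For every common input and every $t$, the overlaps $m_t^\mu$ increase strictly for $0\le\mu\le K_t$ and are nonincreasing for $\mu\ge K_t$. Moreover, $K_{t+1}-K_t\in\{0,1\}$.*

*Proof.* Write $\phi(y)=\operatorname{erf}(y/\sqrt2\Delta)$ and $Z=\eta_t+\sum_{j\ne\mu,\nu}h_t^j\xi^j$. Then
$$m_{t+1}^\mu-m_{t+1}^\nu=\tfrac12\big\langle\phi(Z+h_t^\mu-h_t^\nu)-\phi(Z-h_t^\mu+h_t^\nu)\big\rangle_\xi$$
has the sign of $h_t^\mu-h_t^\nu$. Put $(\nabla m)^\mu=m^\mu-m^{\mu-1}$. It follows that $\nabla m_{t+1}$ has the signs of $P\nabla m_t$.

Suppose that $\nabla m_t$ is positive on $[0,K_t]$ and nonpositive after $K_t$, as it is for $t=0$. Then $P\nabla m_t$ is positive on $[0,K_t]$ and nonpositive after $K_t+1$. Either sign at $K_t+1$ gives the assertion at time $t+1$. ∎

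We next estimate one step. Put $\Lambda_t=1+|\eta_t|$ and
$$\gamma_t=-\frac{\|h_t\|^2f''(\eta_t)}{3f(\eta_t)}.$$
In the following lemma, $t$ is omitted and a prime on $m,M,r$ denotes time $t+1$.

**Lemma 1.**

(a) $Gh^\mu[1+C(\Lambda h^\mu)^2]^{-1/2}\le m'^\mu\le Gh^\mu e^{C(h^\mu)^2}$.

(b) *We have $|\gamma|\le C\Lambda^2$. If $\Lambda h^\mu\le1$, then*
$$m'^\mu=Gh^\mu\big[1+\gamma(h^\mu/\|h\|)^2+O((\Lambda h^\mu)^4)\big].$$

(c) $m'/M'\ge c\,Pm/M$.

(d) *We have $e^{-Cr^2}\le G/(2\varphi(\eta))\le e^{C\eta^2r^2}$ and $r'\le Cr$. There is a constant $\eta_*$ such that $r'\le r/2$ whenever $|\eta|\ge\eta_*$.*

*Proof.* Each of $f,f_\mu$ has the form $\psi(y)=\langle\varphi(y-Z)\rangle$ with $\langle Z\rangle=0$ and $\langle Z^2\rangle\le1$. Weight the law of $Z$ by $\varphi(y-Z)/\psi(y)$. The weighted mean of $e^{(y-Z)^2/2\Delta^2}$ is $\varphi(0)/\psi(y)$, which is at most $e^{(y^2+1)/2\Delta^2}$ by Jensen's inequality. By Markov's inequality, the weighted $j$th moment of $|y-Z|$ is $O((1+|y|)^j)$. Therefore
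$$|\psi^{(j)}(y)|\le C(1+|y|)^j\psi(y),\qquad j\le4.$$
In particular, $\psi$ changes by a bounded factor over distances $O(1/\Lambda)$ in $[\eta-1,\eta+1]$.

Let $x=h^\mu\in(0,1/\Lambda]$, and evaluate $f_\mu$ and its derivatives at $\eta$. Taylor expansion of (3) gives
$$\frac{m'^\mu}{2x}=f_\mu+\frac{x^2}6f_\mu''+O(\Lambda^4x^4f_\mu),\qquad \frac G2=f_\mu+\frac{x^2}2f_\mu''+O(\Lambda^4x^4f_\mu).$$
Also $f''=f_\mu''+O(\Lambda^4x^2f_\mu)$. This proves (b), and the lower bound in (a) when $\Lambda x$ is below a small constant. For larger $x$, integration over the two end pieces of length $c/\Lambda$ in (3) gives $m'^\mu\ge cG/\Lambda$, which suffices. The function $f_\mu(\eta+y)e^{y^2/2\Delta^2}$ is a mixture of exponentials in $y$. It is convex, so the trapezoid rule gives the upper bound in (a).

For (c), put $Z=\eta+\sum_{j\ne\mu,\nu}h^j\xi^j$ and $z=Z/\Delta^2$. For $|y|\le2$, $\varphi(Z+y)$ is within constant factors of $\varphi(Z)e^{-zy}$. So $m'^\mu$ is within constant factors of
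$$\big\langle\varphi(Z)\cosh(zh^\mu)\cosh(zh^\nu)\tanh(zh^\mu)/z\big\rangle .$$
Since $\tanh(x)/x$ decreases for $x>0$, we get $m'^\nu/m'^\mu\ge c\,h^\nu/h^\mu$ when $h^\nu\le h^\mu$. Take $\mu$ maximizing $h^\mu$, and use $h^\mu\le M$.

For (d), take $Z=\sum_jh^j\xi^j$, so that $f(\eta)/\varphi(\eta)=\langle e^{\eta Z/\Delta^2-Z^2/2\Delta^2}\rangle$. Use Jensen's inequality and $\cosh x\le e^{x^2/2}$. Finally, $r'\le CGr$ by (a). The gain $G$ is bounded, and by Chebyshev's inequality it tends to zero uniformly as $|\eta|\to\infty$. ∎

Part (a) and iteration of (c) give, respectively,
$$u_{t+1}\ge c\min(u_t,1/\Lambda_t), \tag{4}$$
$$u_t^\mu\ge c^kq_t\ \text{ at some }k+1\text{ consecutive sites},\qquad 1\le k\le t. \tag{5}$$

#### 2.2.2 With correlated noise

From now on the common input is correlated noise, and $\mathbb E_t$ denotes expectation given $\eta_0,\dots,\eta_{t-1}$. We define
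$$\lambda=\ln\frac a\Delta-\frac{\delta^2}{2\Delta^2},\qquad \chi(s)=\Big(\frac\Delta a\Big)^s\Big(1-\frac{s\delta^2}{\Delta^2}\Big)^{-1/2},$$
with $\chi(s)=\infty$ for $s\ge\Delta^2/\delta^2$. These are $\mathbb E\ln(2\varphi(\eta))$ and $\mathbb E(2\varphi(\eta))^{-s}$. If $\lambda>0$, convexity gives a unique $s_*>0$ with $\chi(s_*)=1$, and $\chi<1$ on $(0,s_*)$. If $\lambda\le0$, then $\chi(s)>1$ for all $s>0$.

**Lemma 2.** *Let $s>0$. If $\chi(s)<1$, then $\sup_t\mathbb Er_t^{-s}<\infty$. If $\chi(s)>1$, then $\mathbb Er_t^{-s}\to\infty$. If $\lambda<0$, then almost surely $r_t\to0$ exponentially.*

*Proof.* Lemma 1(a,d) gives
$$(1+C\Lambda_t^2r_t^2)^{-1/2}Pm_t\le\frac{m_{t+1}}{2\varphi(\eta_t)}\le e^{C\Lambda_t^2r_t^2}Pm_t. \tag{6}$$
We have $r_{t+j}\le C^jr_t$, and $\|P^nm\|\ge\|m\|/(n+1)$ for $m\ge0$. So if $\chi(s)<1$, then $\mathbb E_t(r_{t+n}/r_t)^{-s}$ is bounded for fixed $n$, and is at most $(n+1)^s\chi(s)^n+o(1)$ as $r_t\to0$. For a large $n$ we obtain $\mathbb E_tr_{t+n}^{-s}\le\frac12r_t^{-s}+\text{const}$. This proves the first claim.

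If $\chi(s)>1$, (6) and Fatou's lemma give $\rho>0$ and $\vartheta>1$ such that $\mathbb E_tr_{t+1}^{-s}\ge\vartheta r_t^{-s}$ when $r_t\le\rho$. The mean of $(r_t^{-s}-\rho^{-s})_+$ then grows by a factor of at least $\vartheta$ at each step. It is positive at some time by Lemma 1(d).

If $\lambda<0$, choose $\rho$ so that the random walk with steps $\ln(2\varphi(\eta_t))+C\Lambda_t^2\rho^2$ has negative drift. With positive probability this walk never exceeds its starting point. From any state, a bounded number of large inputs gives $r_t\le\rho$. Thus exponential decay has conditional probability bounded below at all times, and Lévy's zero–one law applies. ∎

### 2.3 Results

**Theorem 2.** *Consider the recursion (2) with correlated noise and any $\varepsilon,\Delta,\delta>0$.*

(I) *If $\lambda<0$, then almost surely $t^{-1}\ln M_t\to\lambda$, and $W_t/\sqrt t$ stays between two positive random constants.*

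(II) *If $\lambda>0$, the following hold.*

- (a) $\sup_t\mathbb EW_t^n<\infty$ *for every $n$.*
- (b) $\sup_t\mathbb EM_t^{-s}<\infty$ *for $0<s<s_*$, while $\mathbb EM_t^{-s}\to\infty$ for $s>s_*$.*
- (c) *Almost surely $K_t$ visits all of $0,1,2,\dots$ in this order, and*
$$\lim_{y\downarrow0}\liminf_{t\to\infty}\operatorname{Prob}[K_t\ge yt]=1.$$

For $\Delta<a$, the threshold is $\delta_c=\Delta\sqrt{2\ln(a/\Delta)}$. Below it, $\operatorname{Prob}[M_t<x]=O(x^s)$ uniformly in $t$ for each $s<s_*$. At $\lambda=0$, Lemma 2 shows that no negative moment of $M_t$ stays bounded.

Part (I) is immediate. By Lemma 2, $\sum_t\Lambda_t^2r_t^2<\infty$ almost surely. Then (6) places $m_t$ between two random constant multiples of $\prod_{j<t}(2\varphi(\eta_j))\,P^tm_0$. Part (II) is proved in §3. Three comparisons, made in the original units, explain its content.

First, correlated noise causes the motion. Let $\varepsilon,\Delta\le0.1$ and $\eta_t=0$. If $m_t^0\ge0.99$, the field coefficients of the other patterns have norm at most $0.26$. Hoeffding's inequality gives
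$$1-m_{t+1}^0\le2\exp\Big(-\frac{0.99^2}{2(0.26^2+0.1^2)}\Big)<0.01.$$
The state therefore stays at the first pattern forever, whereas every $0<\delta<\delta_c$ carries it through the entire sequence.

Second, independent noise is also needed, since $\delta_c\to0$ as $\Delta\to0$. The threshold is largest at $\Delta=a/\sqrt e$. For $\varepsilon=\Delta=0.1$ it is about $0.21$, so the value $\delta=0.37$ used for three patterns in ref. 3 would eventually end retrieval of an infinite sequence.

Third, the distribution of the patterns matters. If the $\xi^\mu$ in (2) are standard Gaussian, integration by parts makes $m_{t+1}$ proportional to $Pm_t$. Then $W_t$ is of order $\sqrt t$ and $M_t\le Ct^{-1/4}$ for every common input. Survival of $r_t$ alone does not imply retrieval.

## 3. Self-focusing of the overlaps

We assume $\lambda>0$ throughout this section.

### 3.1 Reduced model

When $q_t$ is small, $f$ is nearly Gaussian. With $\sigma^2=\Delta^2+r^2$, define
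$$g(r,\eta)=\ln\frac a\sigma-\frac{\eta^2}{2\sigma^2},\qquad k(r,\eta)=\frac{r^2}{3\sigma^2}\Big(1-\frac{\eta^2}{\sigma^2}\Big).$$
These are the Gaussian values of $\ln G_t$ and $\gamma_t$. Let $\bar g,\bar k$ be their means over $\eta$. The reduced model is the Feller chain $r\mapsto re^{g(r,\eta)}$ on $[0,1]$.

**Lemma 3.** *The reduced model has a unique invariant distribution $\Pi$ on $(0,1]$, and*
$$\int\bar g\,d\Pi=0,\qquad\kappa:=\int\bar k\,d\Pi>0.$$

*Proof.* If the point mass at $0$ were the only invariant distribution, the mean growth rate of $\ln r$ would be $\bar g(0)=\lambda>0$. This contradicts $r\le1$. Both $\{0\}$ and $(0,1]$ are preserved, so $\Pi$ exists.

The transition law from $r>0$ has a positive density on $(0,ar/\sigma)$. Any two such laws overlap, which excludes mutually singular invariant distributions and gives uniqueness. The ergodic theorem and the stationarity of $\ln r$ give $\int\bar g\,d\Pi=0$. The iterates of the increasing map $r\mapsto ar/\sigma$ tend to $\sqrt{a^2-\Delta^2}$, so $\sigma\le a$ holds $\Pi$-almost surely.

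Put $l=\ln(a^2/\Delta^2)$, $d=\delta^2/\Delta^2<l$ and $x=\Delta^2/\sigma^2\in[e^{-l},1)$. Then $3\bar k=(1-x)(1-dx)$, which is positive if $d\le1$. If $d>1$, we use
$$3\bar k+2\bar g=(1-x)(1-dx)+l+\ln x-dx>(1-x)+l(1-x)^2+\ln x.$$
For $x\ge1/e$, replace $l$ by $1$ on the right. The resulting function is positive at $1/e$, vanishes at $1$, and has derivative $(1-x)(1/x-2)$. It is therefore nonnegative. For $x\le1/e$, replace $l$ by $-\ln x$ to obtain
$$1-x+(2-x)x\ln x\ge1-x-(2-x)/e>0.$$
Thus $3\bar k+2\bar g>0$, and integration gives $\kappa>0$. ∎

### 3.2 Theory

#### 3.2.1 Averaging over the noise

To treat large inputs without expanding, we define
$$b_t=r_t^2\max_{0\le\mu\le t+1}\big[(G_t/m_{t+1}^\mu)^2-(h_t^\mu)^{-2}\big]. \tag{7}$$
By Lemma 1, each of $b_t$, $\gamma_t$ and $\ln(r_{t+1}/r_t)$ is $O(\Lambda_t^2)$.

**Lemma 4.** *For each $\omega>0$ there is $\theta_\omega>0$ with the following property. Given $A\ge1$, put $B=C_{A,\omega}\ln\ell$ with a sufficiently large constant $C_{A,\omega}$. For any integer $\ell\ge2$ and any time interval of length at most $\ell^{63}$, the following hold on that interval with probability at least $1-\ell^{-A}$.*

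(a) *Every time satisfies $\Lambda_t^2\le B$, and every subinterval $I$ satisfies $\sum_I\Lambda_t^2\le C|I|+B$.*

(b) *Every subinterval $I$ on which $q_t\le\theta_\omega$ satisfies*
$$\Big|\sum_I(\gamma_t-\kappa)\Big|\le\omega|I|+B,\qquad\Big|\sum_I(b_t+2\kappa)\Big|\le\omega|I|+B.$$

*Proof.* Theorem 1 gives $\|\nabla u_t\|^2\le2q_t^2$, so
$$\|h_t\|^2=r_t^2\big(1-v(1-v)\|\nabla u_t\|^2\big)=r_t^2(1+O(q_t^2)).$$
Also $|\prod_\mu\cos(h_t^\mu y)-e^{-\|h_t\|^2y^2/2}|\le Cy^4q_t^2$. By Fourier inversion, $f$ and $f''$ differ from their Gaussian values by $O(q_t^2)$. Lemma 1(b) now shows that
$$\gamma_t-k(r_t,\eta_t),\qquad b_t+2k(r_t,\eta_t),\qquad\ln(r_{t+1}/r_t)-g(r_t,\eta_t)$$
tend to zero as $q_t\to0$, uniformly in the state for bounded $\eta_t$. They are $O(\Lambda_t^2)$, so they also tend to zero in conditional $L^1$.

The continuous function $H=\bar k-\kappa+(\kappa/\lambda)\bar g$ has mean zero under both $\Pi$ and the point mass at $0$. It thus has mean zero under every invariant distribution on $[0,1]$. If $\mathcal K$ is the reduced transition operator, compactness gives $n^{-1}\sum_{j<n}\mathcal K^jH\to0$ uniformly. Hence there is a continuous $\psi$ with $|H+\mathcal K\psi-\psi|\le\omega/4$. Put
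$$Z_t=\gamma_t-\kappa+\frac\kappa\lambda\ln\frac{r_{t+1}}{r_t}+\psi(r_{t+1})-\psi(r_t).$$
For sufficiently small $\theta_\omega$, we have $|\mathbb E_tZ_t|\le\omega/2$ whenever $q_t\le\theta_\omega$.

Since $|Z_t|$ is at most a constant times $\Lambda_t^2$, a small $\vartheta>0$ gives $\mathbb E_te^{\pm\vartheta(Z_t-\mathbb E_tZ_t)}\le e^{\vartheta\omega/2}$. Therefore
$$\operatorname{Prob}\Big[\Big|\sum_I(Z_t-\mathbb E_tZ_t)\Big|>\frac\omega2|I|+y\Big]\le2e^{-\vartheta y}.$$
Take $y$ to be a large multiple of $\ln\ell$, and use a union bound over $I$. The added terms in $Z_t$ telescope. By Lemma 2 and another union bound, their boundary values are $O(\ln\ell)$ with the required probability.

This proves the estimate for $\gamma_t$. The same argument applies to $-b_t/2$, with $\omega$ halved. The same exponential bound for $\Lambda_t^2$ gives (a). ∎

#### 3.2.2 Energy of a broad profile

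Let $(Lu)^\mu=u^{\mu+1}-2u^\mu+u^{\mu-1}$ and $D=v(1-v)/2$, so that $P^TP=1+2DL$. For a unit vector $u$, put $q=\|u\|_\infty$, $\alpha=\|\nabla u\|^2$, $\beta=\|u\|_4^4$, and
$$E=\frac D2\alpha-\frac\kappa4\beta,\qquad X=D(Lu+\alpha u),\qquad Y=u^3-\beta u,$$
$$F=X+\kappa Y,\qquad Q=F\cdot Y,\qquad R=\|Lu\|+\|Y\|+q^{5/2}.$$
The vectors $X,Y$ are the projections of $DLu,u^3$ orthogonal to $u$. Thus $-F$ is the gradient of $E$ on the unit sphere, and $|Q|\le CR^2$.

For $u=u_t$, unimodality gives $\|\nabla u\|_1=2q$. Hence $\alpha\le2q\|\nabla u\|_\infty\le2q^2$, and $|E|\le Cq^2$. Combining this with $\|\nabla u\|_\infty^2\le2\|\nabla u\|\|Lu\|$, we obtain
$$\|\nabla u\|_\infty^3\le8q\|Lu\|^2,\qquad\alpha\le Cq^{4/3}\|Lu\|^{2/3}\le CR^{6/5},\qquad q\alpha\|\nabla u\|_\infty\le CqR^2. \tag{8}$$

**Lemma 5.** *If $\Lambda_tq_t$ is below a sufficiently small constant, then at $u=u_t$ we have $\|F\|\ge cR$ and*
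$$E(u_{t+1})-E(u_t)=-\|F\|^2-(\gamma_t-\kappa)Q+O(\Lambda_t^8q^{1/2}R^2),$$
$$Q(u_{t+1})-Q(u_t)=O(\Lambda_t^8q^{1/2}R^2).$$

*Proof. Lower bound on $F$.* We have $F\cdot Lu\ge D\|Lu\|^2-Cq^2\alpha$. By (8), $\|Lu\|\le C(\|F\|+q^{5/2})$. Since $\kappa Y=F-X$, the same bound holds for $R$. It remains to exclude a sequence of profiles with $q\to0$ and $\|F\|=o(q^{5/2})$.

For such a sequence, $R=O(q^{5/2})$, $\|\nabla u\|_\infty=O(q^2)$ and $\alpha=O(q^3)$. Multiply $F^\nu$ by $(u^{\nu+1}-u^{\nu-1})/2$ and sum over $\nu\le\mu$. The Laplacian term telescopes exactly, and the polynomial terms do so with error $O(q^2\alpha+q^3\|\nabla u\|_\infty)$. Since $\|F\|\sqrt\alpha=o(q^4)$, we get, uniformly in $\mu$,
$$\frac D2(u^{\mu+1}-u^\mu)^2=\frac\kappa4\big[\beta^2-((u^\mu)^2-\beta)^2\big]+o(q^4). \tag{9}$$
At the maximum, $|u^{\mu+1}-u^\mu|\le\|Lu\|=o(q^2)$. So (9) gives $\beta=(\frac12+o(1))q^2$.

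Now $\sum_\mu(u^\mu)^2((u^\mu)^2-\beta)^2=\|Y\|^2=O(q^5)$. The sites with $|(u^\mu)^2-\beta|\le q^2/4$ therefore carry squared norm $1-O(q)$, and there are at least $1/(2q^2)$ of them. At each, (9) gives $(u^{\mu+1}-u^\mu)^2\ge cq^4$. Thus $\alpha\ge cq^2$, a contradiction.

*Linear part of the step.* Put $\tilde u=Pu/\|Pu\|$. We have
$$\|Pu\|^2=1-2D\alpha,\qquad\|\nabla Pu\|^2=\alpha-2D\|Lu\|^2.$$
Write $x=u^\mu$ and $y=u^{\mu-1}$. Then
$$Lu\cdot u^3=-\sum_\mu(x-y)^2(x^2+xy+y^2), \tag{10}$$
$$(1-v)x^4+vy^4-((1-v)x+vy)^4=12Dx^2(x-y)^2+O(q|x-y|^3).$$
By (8), $\|Pu\|_4^4=\beta+4D\,Lu\cdot u^3+O(qR^2)$. We also have $\|X\|^2=D^2(\|Lu\|^2-\alpha^2)$, $X\cdot Y=D(Lu\cdot u^3+\alpha\beta)$ and $q^6\le qR^2$. Normalizing gives
$$E(\tilde u)-E(u)=-\|X\|^2-\kappa X\cdot Y+O(qR^2). \tag{11}$$

For the change of $Q$, use
$$Q=D\,Lu\cdot u^3+D\alpha\beta+\kappa(\|u\|_6^6-\beta^2). \tag{12}$$
From $u$ to $\tilde u$, the quantities $\alpha,\beta,\|u\|_6^6$ change by $O(R^2),O(q^4),O(q^6)$, the last two by the second-order expansion just used. The sum (10) changes by $O(q^2\sqrt\alpha\|Lu\|+q\alpha\|\nabla u\|_\infty+q^6)$. Hence $Q(\tilde u)-Q(u)=O(q^{1/2}R^2)$.

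*Nonlinear part of the step.* By Lemma 1(b), $u_{t+1}=\tilde u+e$, where entrywise
$$e=\gamma_tY(\tilde u)+O(\Lambda_t^4q^4)\,\tilde u.$$
Thus $|e|\le C\Lambda_t^2q^2\tilde u$ and $\|\nabla e\|\le C\Lambda_t^4q^3$. By (10) and (12), $Q$ changes by $O(\Lambda_t^8q^6)$. Also
$$E(\tilde u+e)-E(\tilde u)=-(DL\tilde u+\kappa\tilde u^3)\cdot e+O(\|\nabla e\|^2+q^2\|e\|^2)=-\gamma_tQ(\tilde u)+O(\Lambda_t^8qR^2).$$
Adding (11), and using $\|X\|^2+\kappa X\cdot Y=\|F\|^2-\kappa Q$, proves the lemma. ∎

#### 3.2.3 Return to a narrow profile

For a constant $\theta\in(0,\frac12]$, call a time $t$ *$\ell$-focused* if the $\ell$ largest entries of $u_t$ have sum at least $\theta$. Every time $t\le\ell-1$ is $\ell$-focused, since $u_t$ then has at most $\ell$ nonzero entries.

**Proposition 2.** *There are $\omega,\theta>0$ such that the following holds for every $A$ and all sufficiently large $\ell$. Suppose that a time $s\ge\ell-1$ is $\ell^2$-focused and that Lemma 4(a,b) holds on $[s,s+\ell^{31}]$. Then some time in $(s,s+\ell^{31}]$ is $\ell$-focused.*

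*Proof.* We choose $\omega$ small, then $\theta\le\theta_\omega$ small, and finally $\ell$ large. Constants $c,C$ do not depend on these choices or on $A$.

Relabel time $s$ as $-1$, and suppose that no time in $[0,\ell^{31})$ is $\ell$-focused. In particular, $q_t<\theta$ there. Remove the linear gain by setting
$$w_t=\frac{m_t}{r_0G_0\cdots G_{t-1}},\qquad\rho_t=\|w_t\|,$$
so that $w_t=\rho_tu_t$ and $\rho_0=1$. Steps 1 and 2 show that $\rho_t$ stays near $1$. Step 3 shows that this is impossible.

*Step 1: the profile becomes flat.* Let $0\le t-s\le\sqrt\ell$ with $s,t\in[0,\ell^{31})$. Let $\Omega$ be the set of sites at distance at least $\ell/3$ from $K_s$.

By Theorem 1, every site within $\sqrt\ell+1$ of $\Omega$ is at distance at least $\ell/4$ from $K_j$, for $s\le j\le t$. Unimodality gives $u_j\le4/\ell$ at these sites. Lemma 1(a) then gives $w_t=(1+o(1))P^{t-s}w_s$ on $\Omega$. Monotonicity of both tails gives $\|P^{t-s}u_s-u_s\|_\Omega\le C/\sqrt\ell$, where $\|\cdot\|_\Omega$ is the norm restricted to $\Omega$. The complement of $\Omega$ has at most $\ell$ sites, so $1-\theta^2\le\|u_j\|_\Omega^2\le1$. Consequently
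$$|\rho_t/\rho_s-1|\le\theta^2. \tag{13}$$

We claim that $q_{s+j}\le(j+1)^{-1/2}$ for $0\le j\le t-s$. This is clear for $j=0$. Separating the $\ell$ largest entries of an unfocused profile gives $\|P^nu\|_\infty\le C\theta(n+1)^{-1/2}$ for $n\le\sqrt\ell$. With $i=\lfloor j/2\rfloor$, Lemma 1(a) and (13) give
$$q_{s+j}\le2\exp\Big(C\sum_{i\le n<j}q_{s+n}^2\Big)\|P^{j-i}u_{s+i}\|_\infty .$$
By induction the sum is at most $1$, so the claim follows for small $\theta$. Therefore
$$q_t\le\ell^{-1/4}\qquad\text{for } t_0:=\lfloor\sqrt\ell\rfloor\le t<\ell^{31}.$$

*Step 2: the norm stays nearly constant.* Divide the times from $t_0$ onward into blocks $I_0,I_1,\dots$ of length $n=\lceil\ln^2\ell\rceil$. In a block $I$, compare each $Q_t$ with the one of smallest modulus. Lemmas 4 and 5 give
$$\Big|\sum_I(\gamma_t-\kappa)Q_t\Big|\le(\omega n+B)\min_I|Q_t|+CnB\sum_I|Q_{t+1}-Q_t|\le(C\omega+o(1))\sum_IR_t^2.$$
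Let $e_i$ be the energy at the start of $I_i$. For small $\omega$, Lemma 5 yields
$$d_i:=e_i-e_{i+1}\ge c\sum_{I_i}R_t^2.$$
Since $|E|\le Cq^2$ and $R^2\ge q^5$, we have $d_i\ge c|e_i|^{5/2}$. If $e_i\le-\ell^{-12}$ before time $\ell^7$, every later block loses at least $c\ell^{-30}$. The total loss before time $\ell^{31}$ then tends to infinity, although $E$ is bounded. Thus $e_i>-\ell^{-12}$ up to time $\ell^7$.

Consider the blocks meeting $[t_0,\ell^6]$. For $t\in I_i$, (8) gives $\alpha_t\le Cd_i^{3/5}$, and hence $e_i\le Cd_i^{3/5}$. Lemma 5 gives $-E(u_t)\le\ell^{-12}+CBd_i$. By the definition of $E$,
$$\alpha_t+\beta_t\le CBd_i^{3/5}+C\ell^{-12}. \tag{14}$$
Put $x_i=e_i+2\ell^{-12}$. This sequence is positive and decreasing, and $x_0\le C\ell^{-1/2}$. If $e_i\ge\ell^{-12}$, then $x_i\le Cd_i^{3/5}$, so
$$d_i^{3/5}\le Cd_ix_i^{-2/3}\le C(x_i^{1/3}-x_{i+1}^{1/3}).$$
Otherwise $d_i\le2\ell^{-12}$. Hence $\sum_id_i^{3/5}\le C\ell^{-1/6}+C\ell^{6-36/5}$.

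Lemma 1(a) gives $|\ln(\rho_{t+1}/\rho_t)|\le C(\alpha_t+B\beta_t)$. By (14), the sum of these terms over $[t_0,\ell^6]$ is $O(nB^2\ell^{-1/6})=o(1)$. Together with (13), this gives
$$|\rho_t-1|\le2\theta^2,\qquad0\le t\le\ell^6. \tag{15}$$

*Step 3: blow-up.* By (7), $w_{t+1}^{-2}\le(Pw_t)^{-2}+b_t/\rho_t^2$ on the support of $w_{t+1}$. Define
$$y_t=2B-\sum_{0\le j<t}(b_j/\rho_j^2+\kappa).$$
Lemma 4, (15) and $|b_j|\le C\Lambda_j^2$ give $y_t\ge\kappa t/2$ for $t\le\ell^6$, if $\omega$ and $\theta$ are small.

Put $\Phi_y(x)=x/\sqrt{1+yx^2}$ and $z_t=\Phi_{y_t}(w_t)$, so that $z_t^{-2}=w_t^{-2}+y_t$. For $y\ge0$ the function $\Phi_y$ is concave on $[0,\infty)$. Thus $\Phi_{y_t}(Pw_t)\ge Pz_t$, and
$$z_{t+1}^{-2}\le(Pw_t)^{-2}+y_t-\kappa\le(Pz_t)^{-2}-\kappa.$$
The noise has now disappeared. Up to time $\ell^6$, we have
$$z_{t+1}\ge Pz_t+\frac\kappa2(Pz_t)^3,\qquad z_t\le\sqrt{\frac2{\kappa t}}. \tag{16}$$

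We need a lower bound on the initial mass. Put $\tau=B^{-1/2}$. By (4), $z_0\ge c\min(u_{-1},\tau)$.

- If $q_{-1}\le\sqrt\tau$, then $z_0\ge c\sqrt\tau\,u_{-1}$. The $\ell^2$ largest entries of $u_{-1}$ can be taken to form an interval, and $z_0$ has sum at least $c\theta\sqrt\tau$ on it.
- If $q_{-1}>\sqrt\tau$, then (5) gives an interval of length of order $\ln(1/\tau)$ on which $u_{-1}\ge\tau$. Here we use that the original time is at least $\ell-1$. The sum of $z_0$ on this interval is at least $c\tau\ln(1/\tau)$.

In both cases, $z_0$ has sum at least $S$ on an interval of at most $\ell^2$ sites, where $S^{-2}=o(\ln\ell)$.

Choose $\mu_0$ in this interval, and put
$$V_t=\{\mu:|\mu-\mu_0-vt|\le\sqrt t\},\qquad S_t=\sum_{\mu\in V_t}z_t^\mu.$$
By (16), $S_t\le C$ for $1\le t\le\ell^6$. Stirling's formula gives $P_n(j)\ge c/\sqrt n$ for large $n$ and $|j-vn|\le3\sqrt n$. Hence $S_{\ell^4}\ge cS$. Also, for $j\ge2s\ge2\ell^4$,
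$$Pz_{j-1}\ge P^{j-s}z_s\ge cS_s/\sqrt j\quad\text{on }V_j.$$
The cubic term in (16) therefore creates mass at least $cS_s^3/j$ in $V_j$. If $t\ge2j$, then $P^{t-j}$ carries a fixed fraction of it into $V_t$. Summing over $2s\le j\le t/2$ gives
$$S_t\ge cS_s^3\ln\frac t{4s},\qquad\ell^4\le s,\quad4s\le t\le\ell^6.$$
A lower bound $S_s\ge x$ is thus doubled when $\ln s$ increases by $C(1+x^{-2})$. Start from $x=cS$ and sum over successive doublings. The bound $S_t\le C$ is violated at a time with
$$\ln(t/\ell^4)\le C(1+S^{-2})=o(\ln\ell).$$
This time is less than $\ell^6$, a contradiction. ∎

### 3.3 Function of correlated noise

We now prove Theorem 2(II).

*Proof of (a).* Fix $A\ge1$, take $\ell$ large, and put $T=\ell^{31}$. Let $\Psi_t(\ell)$ be the probability that $(t-T,t]$ contains no $\ell$-focused time. It vanishes if $t-T<\ell-1$. Otherwise,
$$\Psi_t(\ell)\le\Psi_{t-T}(\ell^2)+\ell^{-A}.$$
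Indeed, suppose that $(t-T,t]$ has no $\ell$-focused time but $(t-T-T^2,t-T]$ has an $\ell^2$-focused time. The last such time $s$ is at least $\ell-1$, and $(s,t]$ has no $\ell$-focused time. By Proposition 2, the event of Lemma 4 fails on $(t-T-T^2,t]$. Iterating the inequality gives $\Psi_t(\ell)\le2\ell^{-A}$ for all $t$.

With probability at least $1-3\ell^{-A}$, the interval $(t-T,t]$ therefore contains an $\ell$-focused time and satisfies $\Lambda_j^2\le B$ throughout. At a focused time, $q\ge\theta/\ell\ge1/T$. Let $s\le t$ be the last time with $q_s\ge1/T$.

If $s<t$, then (4) gives $q_{s+1}\ge c/T$. The nonlinear factors in Lemma 1(a) from time $s+1$ to time $t$ multiply to $1+O(B/T)$. Hence $u_t\ge\frac12P^{t-s-1}u_{s+1}$, and $q_t\ge cT^{-2}$. This also holds if $s=t$. We conclude that
$$\sup_t\operatorname{Prob}[q_t<c\ell^{-62}]\le3\ell^{-A}$$
for all large $\ell$. Since $A$ is arbitrary, (a) follows. ∎

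*Proof of (b).* We have $M_t=r_tq_t\le r_t$. Apply Lemma 2, part (a) and Hölder's inequality. ∎

*Proof of (c).* Fix $x>0$ and suppose that $q_t\ge x$. Suppose also that the next $n$ inputs lie in $[\eta_*,\eta_*+1]$. Then $r_{t+j}\le2^{-j}$. By Lemma 1(a), each $m_{t+j}$ with $j\le n$ lies within constant factors of a multiple of $P^ju_t$. These constants do not depend on $n$.

If $K_{t+n}=K_t=\mu$, it follows that
$$(P^ju_t)^\mu\ge c\|P^ju_t\|_\infty\ge cx/\sqrt{j+1},\qquad j\le n.$$
On the other hand, Jensen's inequality and $\sum_{j\ge0}P_j(i)=1/v$ give
$$\sum_{j\ge0}\big((P^ju_t)^\mu\big)^2\le\sum_{i\ge0}(u_t^{\mu-i})^2\sum_{j\ge0}P_j(i)\le\frac1v.$$
So $x^2\ln n\le C$. Choose $n=n(x)$ violating this bound. Whenever $q_t\ge x$, the retrieved index then advances within $n$ steps with conditional probability at least some $p_x>0$.

Consider the multiples of $n$ below $t$. By (a) and Markov's inequality, at least half of them satisfy $q\ge x$ with probability at least $1-Cx^2$. The martingale law of large numbers gives
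$$\liminf_{t\to\infty}\operatorname{Prob}\Big[K_t\ge\frac{p_xt}{4n}\Big]\ge1-Cx^2.$$
Letting $x\to0$ proves the speed statement. Since $K_t$ is nondecreasing, it tends to infinity almost surely. By Theorem 1 it skips no pattern. ∎

## 4. Conclusion

We determined when correlated noise retrieves an infinite sequence of binary patterns in the macroscopic model of Kawamura and Okada. The cross-correlation connections fix the order for every common input. Correlated noise moves the state, and independent noise keeps the mean logarithmic gain positive after a large common input has nearly erased the overlaps. Below the threshold, the nonlinearity due to binary patterns repeatedly restores a macroscopic peak, so retrieval does not fade along the sequence.

The results take $N\to\infty$ before $t\to\infty$. Proposition 1 transfers the recursion to a finite network only for times up to a small multiple of $\ln(N/p)$. Theorem 2 bounds the leading overlap away from zero in probability and does not assert that it is close to one. The lifetime of retrieval at finite $N$, positive loading rates, and the detailed behavior at the threshold are not treated here.
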